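# A Median Suffices for Rowdy Crowds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schoenebeck, Yu and Zhang showed that information can be elicited without verification from a crowd in which a small constant fraction of agents collude and the rest are self-interested. They gave asymptotically informed-truthful mechanisms for symmetric priors and for the symmetric Dawid-Skene model. Their constructions rely on learning from corrupted batches, tensor decomposition, and latent label recovery.

We prove both guarantees by one elementary argument, using a simpler mechanism: each agent is paid the median of her empirical mutual informations with her peers. The proof uses no result from robust learning. It tolerates every adversarial fraction below $1/2$, where the earlier thresholds were $1/900$ and at most $1/2700$. It also removes the restriction to symmetric strategy profiles in the first setting.

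## CCS CONCEPTS

• **Theory of computation** → **Algorithmic mechanism design**.

## KEYWORDS

peer prediction, crowdsourcing, adversarial agents, median

## 1 INTRODUCTION

A requester who buys labels or opinions from a crowd is often unable to check them. Peer prediction addresses this by paying each worker according to how her reports relate to those of her peers. The same feature exposes the payments to attack. Workers who do not care about money can coordinate their reports and distort the incentives of everyone else.

Schoenebeck, Yu and Zhang [7] call such a mixture of rational and adversarial agents a *rowdy crowd*. Their main result is that the adversary's effect on incentives can be made to vanish, by mechanisms that are *minimal* (they ask only for signals) and *detail free* (they are not given the prior). They prove this in two settings:

- symmetric priors, with an adversarial fraction $\alpha<1/900$ and symmetric strategy profiles [7, Theorem 5.3];
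- the symmetric Dawid-Skene model, with $\alpha$ below both $1/2700$ and a separation parameter of the model [7, Theorem 6.2].

A short reduction [7, Theorem 4.2] turns each case into the robust estimation of a mutual information, and almost all of the work lies in that estimation. The first case uses the batch learning algorithm of Qiao and Valiant [6]. The second uses that algorithm to learn second and third moments. It then recovers the model by the tensor power method and infers the latent labels by maximum likelihood, using separate blocks of data for the different stages.

**Our Contributions.** We show that none of this learning is needed. In both settings all pairs of agents have the same signal distribution. Under truth-telling, every rational peer of agent $i$ therefore provides an accurate estimate of one and the same number, the pairwise mutual information. The adversary controls a minority of these estimates, so their median is accurate too. The estimates need not be independent, so all of them can use all the tasks.

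The resulting ***median mechanism*** (Sect. 4) is minimal and detail free. With $k$ signals and $m$ tasks, it is $\epsilon$-informed-truthful for
$$\epsilon=\frac{6k}{(1-2\alpha)\sqrt m},$$
provided that $\alpha<1/2$, there are at least $2/(1-2\alpha)$ agents, and the pairwise mutual information exceeds $\epsilon$. This holds for all symmetric priors, with no symmetry assumption on strategies (Sect. 5). The Dawid-Skene model is a special case (Sect. 6).

The two theorems of [7] name the mechanisms that achieve their guarantees. We prove the same guarantees, under weaker hypotheses, for our mechanism. We do not reanalyze theirs.

### 1.1 Related Work

Multi-task peer prediction goes back to Dasgupta and Ghosh [1], and informed truthfulness is due to Shnayder et al. [8]. Paying mutual information and arguing by data processing is the method of Kong and Schoenebeck [4].

The closest antecedent of our mechanism is the naive mechanism of [7, Sect. 5.1], which pays the empirical mutual information with one random peer. In expectation it pays the mean of the scores whose median we take, and its error bound retains a term of order $\alpha$. Our sampling estimate follows the analysis of that mechanism. Our final comparison of payments is the one behind [7, Theorem 4.2]. We prove both here.

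The resistance of a median to a corrupted minority is classical; Yin et al. [10], for example, use it in Byzantine distributed learning. Within peer prediction, Liu and Wei [5] study the elicitation of classifiers in the presence of adversaries. Zhao et al. [11] absorb the effect of malicious players on an averaged pairwise score into an incentive margin. Witt et al. [9] tolerate any malicious minority for binary labels with a uniform prior and symmetric noise. What we add is the observation that a median over peers can replace all the robust learning in [7].

## 2 MODEL

We use the model of [7]. Each of $n$ agents answers the same $m$ tasks. Signals and reports lie in a set $\mathcal X$ of size $k$. The signal vectors of the tasks are drawn independently from a prior $P$ on $\mathcal X^n$, and $P_{ij}$ denotes its marginal on agents $i$ and $j$. On task $s$, agent $i$ observes $X_{i,s}$ and reports $\hat X_{i,s}$. A mechanism maps the report profile $\hat X$ to a payment $\mathcal L_i$ for each agent $i$.

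### 2.1 Model for Rowdy Crowds

A fixed set $\mathcal A$ of $\alpha n$ agents, unknown to the mechanism, is *adversarial*. Its members choose their reports by an arbitrary joint strategy $\boldsymbol\sigma_{\mathcal A}$. Our proofs even allow them to see all signals and all other reports first.

The remaining agents, $\mathcal R$, are *rational*. As in [7], their strategies are task-independent: agent $i$ picks a map $\sigma_i:\mathcal X\to\Delta\mathcal X$ and draws each $\hat X_{i,s}$ from $\sigma_i(X_{i,s})$ with fresh private randomness. We write $u_i(\boldsymbol\sigma_{\mathcal R},\boldsymbol\sigma_{\mathcal A})=\mathbb E[\mathcal L_i]$ for her expected payment.

### 2.2 Mechanism Design

In the ***truth-telling*** profile $\boldsymbol\tau$, every rational agent reports her signals. In an ***uninformed*** profile $\boldsymbol\theta$, no rational agent's strategy depends on her signals.

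**Definition 2.1** ([7], after [8]). A mechanism is ***$\epsilon$-informed-truthful*** if the following hold for every $i\in\mathcal R$ and all adversarial strategies $\boldsymbol\sigma_{\mathcal A},\boldsymbol\sigma'_{\mathcal A}$:

1. agent $i$ gains at most $\epsilon$ by deviating unilaterally from $(\boldsymbol\tau,\boldsymbol\sigma_{\mathcal A})$;
2. $u_i(\boldsymbol\tau,\boldsymbol\sigma_{\mathcal A})\ge u_i(\boldsymbol\sigma_{\mathcal R},\boldsymbol\sigma'_{\mathcal A})-\epsilon$ for every rational profile $\boldsymbol\sigma_{\mathcal R}$;
3. $u_i(\boldsymbol\tau,\boldsymbol\sigma_{\mathcal A})>u_i(\boldsymbol\theta,\boldsymbol\sigma'_{\mathcal A})$ for every uninformed profile $\boldsymbol\theta$.

It is ***asymptotically informed-truthful*** on a class of priors if, for each prior in the class and each $\epsilon>0$, these conditions hold once $n$ and $m$ are large enough.

Condition 1 is a special case of condition 2, so we only need to check conditions 2 and 3.

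**Definition 2.2.** The *total variation mutual information* of a distribution $Q$ on $\mathcal X^2$ with marginals $p$ and $q$ is
$$\mathrm{MI}(Q)=\tfrac12\|Q-p\otimes q\|_1,$$
where $\|\cdot\|_1$ is the sum of the absolute values of the entries.

## 3 PRELIMINARY: MUTUAL INFORMATION

We need two standard facts: strategies cannot increase mutual information, and samples estimate it well. Both are proved in Appendix A.1.

**Lemma 3.1.** *Let $Q$ be a distribution on $\mathcal X^2$.*

*(a) If $Q'$ arises from $Q$ by applying strategies $\sigma$ and $\sigma'$ independently to the two coordinates, then $\mathrm{MI}(Q')\le \mathrm{MI}(Q)$.*

*(b) If $\tilde Q$ is the empirical distribution of $m$ independent samples from $Q$, then*
$$|\mathrm{MI}(\tilde Q)-\mathrm{MI}(Q)|\le\tfrac32\|\tilde Q-Q\|_1
\qquad\text{and}\qquad
\mathbb E\|\tilde Q-Q\|_1\le \frac{k}{\sqrt m}.$$

## 4 MEDIAN MECHANISM

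The mechanism has no parameters. In particular, it is not told $\alpha$.

> **MECHANISM 1: Median mechanism**
>
> **Input:** The report profile $\hat X$ and an agent $i$
>
> **Result:** The payment $\mathcal L_i$
>
> For each $j\ne i$, let $\tilde Q_{ij}$ be the empirical distribution of the $m$ pairs $(\hat X_{i,s},\hat X_{j,s})$, and set $S_{ij}=\mathrm{MI}(\tilde Q_{ij})$.
>
> Output $\mathcal L_i=\operatorname{median}\,(S_{ij}:j\ne i)$.

For an even number of scores, take the midpoint of the middle two. From now on we assume
$$\alpha<\tfrac12\qquad\text{and}\qquad n\ge\frac{2}{1-2\alpha},\tag{1}$$
and we set
$$\eta=\frac{3k}{(1-2\alpha)\sqrt m},\qquad \mathcal R_i=\mathcal R\setminus\{i\}.$$

One deterministic inequality removes the adversary from the analysis.

**Lemma 4.1.** *For every report profile, every $i\in\mathcal R$, and every monotone function $\varphi:\mathbb R\to[0,\infty)$,*
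$$\varphi(\mathcal L_i)\le\frac{2}{1-2\alpha}\cdot\frac1{|\mathcal R_i|}\sum_{j\in\mathcal R_i}\varphi(S_{ij}).$$

The reason is that each side of the median contains a constant fraction of the rational peers. Since the right-hand side involves rational agents only, Lemma 3.1 controls its expectation. This gives the following bound.

**Theorem 4.2.** *Fix any prior, any rational profile $\boldsymbol\sigma_{\mathcal R}$, and $i\in\mathcal R$. For $j\in\mathcal R_i$, let $\mu_{ij}$ be the mutual information of the distribution of $(\hat X_{i,1},\hat X_{j,1})$. Then, for every $\boldsymbol\sigma_{\mathcal A}$,*
$$\min_{j\in\mathcal R_i}\mu_{ij}-\eta\;\le\; u_i(\boldsymbol\sigma_{\mathcal R},\boldsymbol\sigma_{\mathcal A})\;\le\;\max_{j\in\mathcal R_i}\mu_{ij}+\eta .$$

Both statements are proved in Appendix A.

## 5 PEER PREDICTION WITH SYMMETRIC PRIORS

A prior is *symmetric* if there is a distribution $Q$ with $P_{ij}=Q$ for all $i\ne j$. It is *informative* if $\mathrm{MI}(Q)>0$.

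**Theorem 5.1.** *Assume (1), and let $P$ be a symmetric prior with $\mu=\mathrm{MI}(Q)>0$. The median mechanism is $\epsilon$-informed-truthful whenever*
$$m>\left(\frac{6k}{(1-2\alpha)\min\{\epsilon,\mu\}}\right)^2.\tag{2}$$
*In particular, for every $\alpha<1/2$ it is asymptotically informed-truthful on informative symmetric priors.*

The numbers $\mu_{ij}$ equal $\mu$ under truth-telling, never exceed $\mu$, and vanish under uninformed profiles. Theorem 4.2 transfers these three facts to the payments (Appendix B).

**Remark.** Theorem 5.1 contains the guarantee of [7, Theorem 5.3]. It also covers asymmetric strategy profiles, which that theorem excludes [7, footnote 3]. For fixed $k$, $\alpha>0$ and $\mu$, it needs $O(\epsilon^{-2})$ tasks and a constant number of agents. The corresponding bounds in [7, Corollary B.4] are $O(\epsilon^{-4})$ tasks and $O(\epsilon^{-2})$ agents.

## 6 PEER PREDICTION ON THE DAWID AND SKENE MODEL

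**Definition 6.1** ([2, 7]). In the ***symmetric Dawid-Skene model***, each task has a latent label $Y$ drawn from a distribution $w$ on a finite set $\mathcal Y$. Given $Y=y$, the agents' signals are independent, and each equals $x$ with probability $\Gamma_{y,x}$. We call the model *nondegenerate* if two labels of positive probability have different rows in $\Gamma$.

**Theorem 6.2.** *For every $\alpha<1/2$, the median mechanism is asymptotically informed-truthful on nondegenerate symmetric Dawid-Skene models. For $\epsilon$-informed truthfulness it suffices that (1) and (2) hold with $\mu$ replaced by*
$$v=\sum_{x\in\mathcal X}\operatorname{Var}_{Y\sim w}(\Gamma_{Y,x})>0.$$

The proof (Appendix C) only checks that such a model is an informative symmetric prior. The mechanism never estimates $w$, $\Gamma$, or a label.

In a degenerate model the signals are independent, which the standing assumption of [7, footnote 2] rules out. Theorem 6.2 therefore contains the guarantee of [7, Theorem 6.2], with no rank or separation condition on $\Gamma$.

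Nondegeneracy is also necessary. Without it, the rational agents can reproduce the distribution of their truthful reports by an uninformed profile. Condition 3 then fails for every mechanism against an adversary whose reports are constant.

### 6.1 Using Fewer Tasks

The appendix of [7] also states a version with $O(\log^3(1/\epsilon))$ tasks [7, Corollary C.10]. Although our main results do not need it, this bound is recovered and improved by thresholding the median. Threshold payments appear, for a different purpose, in Kong [3].

**Proposition 6.3.** *Assume (1), and let $P$ be any prior with $\mathrm{MI}(P_{ij})\ge\rho>0$ for all $i\neq j$. Pay agent $i$ one unit if her median score $\mathcal L_i$ exceeds $m^{-1/4}$, and nothing otherwise. There is a constant $c=c(k,\alpha,\rho)$ such that, for $0<\epsilon\le1/2$, this mechanism is $\epsilon$-informed-truthful whenever $m\ge c\log(1/\epsilon)$.*

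The proof is in Appendix D. This variant meets Definition 2.1, but in the limit it does not penalize a partial loss of information. For that reason we regard Mechanism 1 as the more natural one.

## 7 CONCLUSION AND FUTURE WORK

In both settings of [7], a median of pairwise scores protects incentives against any adversarial minority. The analysis needs only data processing, a variance bound, and a count of the rational peers on each side of the median.

Our mechanism computes payments only, so a requester who wants latent labels must still aggregate the reports. Like [7], we also assume that rational agents treat all tasks alike. It would be interesting to find an equally short argument for strategies that couple the tasks.

## A PROOFS FOR THE MEDIAN MECHANISM

### A.1 Proof of Lemma 3.1

(a) Let $p,q$ be the marginals of $Q$, and let $D=Q-p\otimes q$. The corresponding matrix for $Q'$ is
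$$D'(x',y')=\sum_{x,y}\sigma(x'\mid x)\,\sigma'(y'\mid y)\,D(x,y).$$
Taking absolute values and summing over $x',y'$ gives $\|D'\|_1\le\|D\|_1$.

(b) Let $\tilde p,\tilde q$ be the marginals of $\tilde Q$. Passing to a marginal does not increase the $\ell_1$ norm, so
$$\|\tilde p\otimes\tilde q-p\otimes q\|_1\le\|\tilde p-p\|_1+\|\tilde q-q\|_1\le2\|\tilde Q-Q\|_1.$$
The first claim follows by the triangle inequality. Each $\tilde Q(x,y)$ has mean $Q(x,y)$ and variance at most $Q(x,y)/m$. Two applications of Cauchy–Schwarz give
$$\mathbb E\|\tilde Q-Q\|_1\le\sum_{x,y}\sqrt{Q(x,y)/m}\le k/\sqrt m.\qquad\square$$

### A.2 Proof of Lemma 4.1

Agent $i$ has $a=\alpha n$ adversarial peers and $r=n-1-a$ rational peers. By (1) we have $r\ge n/2$, and hence $a\le2\alpha r$.

At least half of her $r+a$ scores are at least $\mathcal L_i$, and at least half are at most $\mathcal L_i$. So, whether $\varphi$ is nondecreasing or nonincreasing, at least $(r+a)/2$ peers $j$ satisfy $\varphi(S_{ij})\ge\varphi(\mathcal L_i)$. At least $(r-a)/2\ge(1-2\alpha)r/2$ of these peers are rational. Since $\varphi\ge0$,
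$$\sum_{j\in\mathcal R_i}\varphi(S_{ij})\ge\frac{(1-2\alpha)r}{2}\,\varphi(\mathcal L_i).\qquad\square$$

### A.3 Proof of Theorem 4.2

For $j\in\mathcal R_i$, the pairs $(\hat X_{i,s},\hat X_{j,s})$ are i.i.d. over $s$. Lemma 3.1(b) therefore gives
$$\mathbb E|S_{ij}-\mu_{ij}|\le\frac{3k}{2\sqrt m}.$$
Let $b=\max_{j\in\mathcal R_i}\mu_{ij}$ and $\varphi(t)=\max\{t-b,0\}$. Then $\varphi(S_{ij})\le|S_{ij}-\mu_{ij}|$ for every $j\in\mathcal R_i$. By Lemma 4.1,
$$u_i-b\le\mathbb E\,\varphi(\mathcal L_i)\le\frac2{1-2\alpha}\cdot\frac{3k}{2\sqrt m}=\eta.$$
The same argument with $b=\min_{j\in\mathcal R_i}\mu_{ij}$ and $\varphi(t)=\max\{b-t,0\}$ gives $b-u_i\le\eta$. $\square$

## B PROOF OF THEOREM 5.1

Fix $i\in\mathcal R$. Whatever the adversary does, Theorem 4.2 gives three bounds.

- Under truth-telling every $\mu_{ij}$ equals $\mu$, so $u_i\ge\mu-\eta$.
- Under any rational profile every $\mu_{ij}$ is at most $\mu$ by Lemma 3.1(a), so $u_i\le\mu+\eta$.
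- Under an uninformed profile the reports of distinct rational agents are independent. Every $\mu_{ij}$ is then $0$, so $u_i\le\eta$.

Inequality (2) says that $2\eta<\min\{\epsilon,\mu\}$. The first two bounds give condition 2 of Definition 2.1, and with it condition 1. The first and third give condition 3, because $\mu-\eta>\eta$. $\square$

## C PROOF OF THEOREM 6.2

Every pair of agents has the signal distribution $Q(x,x')=\mathbb E[\Gamma_{Y,x}\Gamma_{Y,x'}]$, so the prior is symmetric. Both marginals of $Q$ equal $p(x)=\mathbb E[\Gamma_{Y,x}]$.

The entries of $Q-p\otimes p$ sum to zero, so $\mathrm{MI}(Q)$ is the sum of its positive entries. Hence
$$\mathrm{MI}(Q)\ge\sum_x\big(Q(x,x)-p(x)^2\big)=\sum_x\operatorname{Var}(\Gamma_{Y,x})=v.$$
Nondegeneracy means that some $\Gamma_{Y,x}$ is not almost surely constant, so $v>0$. Theorem 5.1 now applies. $\square$

## D PROOF OF PROPOSITION 6.3

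Put $t=m^{-1/4}$, and take $m$ large enough that $t\le\rho/2$ and $\eta/t<1/2$. Since $\eta/t=3k\,m^{-1/4}/(1-2\alpha)$, this only requires $m$ to exceed a constant depending on $k,\alpha,\rho$. Fix $i\in\mathcal R$.

Suppose the rational agents tell the truth, and let $j\in\mathcal R_i$. If $S_{ij}\le t$, then Lemma 3.1(b) gives $\|\tilde Q_{ij}-P_{ij}\|_1\ge\rho/3$. Some entry of $\tilde Q_{ij}$ then differs from its mean by at least $\rho/(3k^2)$.

By Hoeffding's inequality, an average of $m$ independent indicators differs from its mean by at least $z$ with probability at most $2e^{-2mz^2}$. A union bound over the $k^2$ entries, followed by Lemma 4.1 with $\varphi=\mathbf 1_{(-\infty,t]}$, gives
$$\Pr[\mathcal L_i\le t]\le\frac{4k^2}{1-2\alpha}\exp\!\left(-\frac{2\rho^2m}{9k^4}\right).$$
For a suitable $c$, the condition $m\ge c\log(1/\epsilon)$ implies the two initial requirements and makes this bound at most $\epsilon$.

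Truth-telling therefore earns at least $1-\epsilon$ in expectation. No profile earns more than $1$, which proves conditions 1 and 2. Under an uninformed profile, Theorem 4.2 gives $\mathbb E\,\mathcal L_i\le\eta$. By Markov's inequality the expected payment is then at most $\eta/t<1/2\le1-\epsilon$, which proves condition 3. $\square$
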